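# The Langevin Probability Flow Is Nearly Optimal Transport for Non-Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow of a Langevin diffusion moves any initial distribution deterministically onto the target $p^*\propto e^{-U}$. It is known not to be an optimal transport, and we ask how far from optimal it can be. When $U$ is $L$-smooth and $m$-strongly convex, we show that its root-mean-square displacement is at most $42+\sqrt{\tfrac12\log(1+L/m)}$ times the 2-Wasserstein distance. This holds in every dimension and for every initial distribution with a second moment. When convexity is replaced by a log-Sobolev inequality with constant $\alpha$, we show that the worst-case factor is exactly of order $\sqrt{L/\alpha}$. The main step is an entropy argument showing that velocities at well-separated times are almost orthogonal. It uses only reversibility and the Lipschitz constant of $\nabla U$.

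## 1 Introduction

Consider a target density
$$p^*(x)\propto e^{-U(x)}$$
on $\mathbb R^d$, and a distribution $p_0$ that we want to move onto it. Under mild conditions, the Langevin diffusion
$$dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0\sim p_0, \tag{1}$$
does this with random paths. If $p_t$ is the law of $Z_t$, the same marginals are produced by the *probability flow*
$$\dot X_t=v_t(X_t),\qquad v_t=-\nabla\log\frac{p_t}{p^*},\qquad X_t\sim p_t. \tag{2}$$
For a standard Gaussian target, (2) is the encoder of a diffusion model [18]. For a general target, it is the dynamics approximated by deterministic particle solvers of the Fokker–Planck equation [15].

The endpoints $(X_0,X_\infty)$ form a coupling of $p_0$ and $p^*$. In experiments its quadratic cost is very close to the optimal cost [8], although exact optimality is false [10, 19].

Our goal is to bound the ratio
$$\frac{(\mathbb E|X_0-X_\infty|^2)^{1/2}}{W_2(p_0,p^*)} \tag{3}$$
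for general smooth targets, uniformly over $p_0$ and $d$. Such targets have no explicit transition kernel, and we do not want the bound to depend on third derivatives of $U$.

## 2 Related Work

Otto and Villani [16] used the flow (2) to derive Talagrand's inequality from a log-Sobolev inequality. Their argument bounds the numerator of (3) by $\sqrt{2\,\mathrm{KL}(p_0\|p^*)/\alpha}$. This does not bound the ratio, because the KL-divergence can be infinite when $W_2$ is arbitrarily small.

Kim and Milman [9] used the flow to build contractive transport maps. Tanana [19] showed that their map can differ from the optimal one. Khrulkov et al. [8] found the two maps numerically indistinguishable for a standard Gaussian target, and conjectured that they agree, at least approximately, for general data. Lavenant and Santambrogio [10] disproved exact agreement, which leaves the question of the size of the gap.

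Rectified flow never costs more than the coupling from which it is built [14], but it need not be optimal [6]. Zhilova [21] compares optimal correlation with an integrated estimation error, for a Gaussian reference. We know of no published bound on (3) for general smooth targets that is uniform in $p_0$.

We use the description of $p_t$ as a gradient flow of the KL-divergence, due to Jordan, Kinderlehrer and Otto [7] and developed in [2]. Cheng and Bartlett [4] combine its dissipation identity with geodesic convexity to analyze Langevin MCMC. The same two facts control our flow at large times.

At small times we use Föllmer's control representation of entropy [5, 11, 12]. Shifting a path and paying for the shift by Girsanov's theorem is the method behind the Harnack and shift-Harnack inequalities of [3, 20]; see also [1]. Bounding a correlation by an amount of information is in the spirit of Russo and Zou [17].

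## 3 Our Contribution

The table lists our bounds on the worst-case ratio between the displacement of the flow and the Wasserstein distance between its endpoints. In every row $U$ is $L$-smooth.

| Further assumption | Time span | Upper bound | Lower bound |
|---|---|---|---|
| none | at most $1/L$ | $21$ | $1$ (trivial) |
| convex | $T\ge 1/L$ | $42+\sqrt{\frac12\log(LT)}$ | $1$ (trivial) |
| $m$-strongly convex | any | $42+\sqrt{\frac12\log(1+L/m)}$ | $2-o(1)$ as $L/m\to\infty$ |
| log-Sobolev constant $\alpha$ | any | $56+\sqrt{2L/\alpha}$ | $c\sqrt{L/\alpha}$ |

The last row determines the worst case up to a universal constant. Comparing it with the third row shows that convexity improves the dependence on the condition number at least exponentially.

We do not know whether the logarithm in the third row is necessary. All results concern the exact flow in continuous time, and we have not optimized the numerical constants.

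## 4 Definitions

Throughout, $U$ is $C^\infty$ and **$L$-smooth**, meaning
$$-LI\preceq\nabla^2U\preceq LI.$$
We assume that its higher derivatives are bounded. This is only for regularity, and those bounds enter none of our estimates. Both $p^*$ and $p_0$ are probability measures with finite second moments. We use the same symbol for a measure and its density.

For a random vector $\xi$, let $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. We write
$$F(p)=\mathrm{KL}(p\|p^*),\qquad F_t=F(p_t),\qquad \sigma_t=\|v_t(X_t)\|,\qquad f_t=p_t/p^*.$$
The target satisfies a **log-Sobolev inequality** with constant $\alpha$, written LSI($\alpha$), if $2\alpha F(p)\le\int|\nabla\log(p/p^*)|^2\,dp$ for all $p$. By the Bakry–Émery criterion, $m$-strong convexity implies LSI($m$).

Let $P_s(x,\cdot)$ be the transition kernel of (1). It is reversible, that is, the measure $p^*(dx)P_s(x,dy)$ is symmetric. Hence $f_t=P_{t-s}f_s$, and the law of $Z_s$ given $Z_t=x$ is
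$$Q_{s,t}(x,dy)=\frac{f_s(y)}{f_t(x)}\,P_{t-s}(x,dy),\qquad s\le t. \tag{4}$$

We call $p_0$ **regular** if $f_0$ is bounded away from zero and is bounded together with all its derivatives. Then the same holds for $f_t$, uniformly on bounded time intervals, so $v_t$ is bounded and Lipschitz.

For general $p_0$, the flow is defined for $t>0$, and $X_0$ denotes its $L^2$ limit as $t\downarrow0$ (see Section 9.3). Under a log-Sobolev inequality, $X_\infty$ denotes its $L^2$ limit as $t\to\infty$, and $p_\infty=p^*$.

### 4.1 Background on Wasserstein distance and entropy

The distance $W_2(p,q)$ is the infimum of $\|X-Y\|$ over couplings with $X\sim p$ and $Y\sim q$.

We use the chain rule for KL-divergence, and the Gibbs inequality
$$\mathrm{KL}(\rho\|q)\ge\int\log g\,d\rho-\log\int g\,dq\qquad(g>0). \tag{5}$$

We also use the following result [5, 11, 12]. Suppose that
$$dR_r=(-\nabla U(R_r)+b_r)\,dr+\sqrt2\,dB_r,\qquad R_0=x,$$
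where the *control* $b$ is progressively measurable. Then
$$\mathrm{KL}\big(\mathrm{law}(R_s)\,\|\,P_s(x,\cdot)\big)\le\tfrac14\,\mathbb E\int_0^s|b_r|^2\,dr. \tag{6}$$
Conversely, if $\mathrm{KL}(\rho\|P_s(x,\cdot))<\infty$, then some such process has $R_s\sim\rho$ and attains equality in (6).

## 5 Preliminary Lemmas

This section states the tools for our upper bounds. Lemma 1 is quoted, and the others are proved in Section 9.1.

### 5.1 The gradient flow of $F$

**Lemma 1** ([2, Chapter 11]). *The curve $p_t$ is $W_2$-continuous on $[0,\infty)$, and $F_t<\infty$ for $t>0$. Whenever $s\le t$ and $F_s<\infty$,*
$$F_s-F_t=\int_s^t\sigma_r^2\,dr. \tag{7}$$
*If $\nabla^2U\succeq\lambda I$ for some $\lambda\in\mathbb R$, then for every $q$ with finite second moment and $F(q)<\infty$,*
$$e^{\lambda t}W_2^2(p_t,q)+2\int_0^te^{\lambda r}\big(F_r-F(q)\big)\,dr\le W_2^2(p_0,q). \tag{8}$$

Inequality (8) is the integrated evolution variational inequality. It expresses the $\lambda$-geodesic convexity of $F$.

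**Lemma 2** ([16]). *Under LSI($\alpha$), the limit $X_\infty\sim p^*$ exists. For $s\le t\le\infty$ with $F_s<\infty$,*
$$\|X_s-X_t\|\le\sqrt{2(F_s-F_t)/\alpha}.$$
*In particular, $W_2(p,p^*)\le\sqrt{2F(p)/\alpha}$.*

### 5.2 Almost orthogonality of the velocities

Lemma 1 bounds $\int t\sigma_t^2\,dt$ by a squared Wasserstein distance. The length of the flow is $\int\sigma_t\,dt$. Passing from the first integral to the second by Cauchy–Schwarz costs $\int dt/t$, which diverges at zero. We therefore need cancellation between time scales.

We bound the correlation between the velocities at times $t\le u$ in four steps.

1. By Lemma 4, $v_u(X_u)$ is close to the conditional mean of a function of a noisy copy $Y$ of $X_u$.
2. By Lemma 3 and reversibility, shifting $X_t$ by a function of $Y$ cannot increase $F$ by much.
3. By Lemma 5, a shift that is negatively correlated with $v_t(X_t)$ does increase $F$.
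4. Hence no function of $Y$ is strongly correlated with $v_t(X_t)$. This gives Lemma 6.

**Lemma 3.** *Let $0<s\le1/L$, and let $\rho^{e}$ denote the translate of a probability measure $\rho$ by the vector $e$. For all $x,e_0,e_1\in\mathbb R^d$,*
$$\sqrt{\mathrm{KL}\big(\rho^{e_1}\|P_s(x+e_0,\cdot)\big)}\le\sqrt{\mathrm{KL}\big(\rho\|P_s(x,\cdot)\big)}+\frac{|e_0|+|e_1|}{\sqrt s}.$$

For the rest of this section, $p_0$ is regular and $0<T\le1/L$. For $0<t\le T$, define
$$G_t=F_t-F_T,\qquad \ell_t(x)=\int_{t/2}^t(Q_{r,t}|v_r|)(x)\,dr,\qquad w_t=Q_{t/2,t}\,v_{t/2}.$$

**Lemma 4.** *For $t/2\le s\le t\le T$, we have $|Q_{s,t}v_s-v_t|\le L\ell_t$ pointwise. Moreover, $\|\ell_t(X_t)\|\le\sqrt{tG_{t/2}/2}$.*

**Lemma 5.** *For $0<t\le T$ and all $x,e\in\mathbb R^d$,*
$$\log f_t(x+e)\ge\log f_t(x)-\langle v_t(x),e\rangle-\frac{2|e|^2}{t}-2L|e|\,\ell_t(x).$$

**Lemma 6.** *For $0<t\le u\le T$,*
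$$\mathbb E\langle v_t(X_t),w_u(X_u)\rangle\le\sigma_{u/2}\left(7\sqrt{\frac{G_{u/2}}t}+10\,\frac{\|X_u-X_t\|}{\sqrt{tu}}+5\sqrt{\frac{G_{t/2}}u}\right).$$

To see the gain, suppose that each dyadic time scale contributes a displacement $\delta$. Then $\sigma_t\approx\delta/t$ and $G_t\approx\delta^2/t$. In this case Lemma 6 improves on Cauchy–Schwarz by a factor $\sqrt{t/u}$, up to a logarithm of $u/t$.

## 6 Short-Time Result

In this section we assume only smoothness.

### 6.1 Theorem statement and discussion

**Theorem 1.** *For every $p_0$ and all $0\le a\le b\le a+1/L$,*
$$\|X_a-X_b\|\le21\,W_2(p_a,p_b).$$

The length of the window depends only on $U$. The law $p_0$ may be singular or have structure at arbitrarily fine scales, so the velocity has no uniform Lipschitz bound on this window.

### 6.2 Proof of Theorem 1

By Lemma 8 in Section 9.3, we may assume that $p_0$ is regular. By restarting the flow at time $a$, we may also take $a=0$ and $b=T\le1/L$. Put
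$$M=\sup_{u\le T}\|X_u-X_0\|<\infty,\qquad S^2=\int_0^TG_t\,dt=\int_0^Tt\sigma_t^2\,dt.$$
The last equality follows from (7) and Fubini's theorem. Write $|\cdot|_{L^2}$ for the norm of $L^2(0,T)$ in the variable $u$. A change of variables gives
$$\big|\sqrt{G_{u/2}}\big|_{L^2}\le\sqrt2\,S,\qquad\big|\sqrt u\,\sigma_{u/2}\big|_{L^2}\le2S. \tag{9}$$

For every $T'\le T$,
$$\|X_{T'}-X_0\|^2=2\int_0^{T'}\mathbb E\langle X_u-X_0,(v_u-w_u)(X_u)\rangle\,du+2\int_0^{T'}\!\!\int_0^u\mathbb E\langle v_t(X_t),w_u(X_u)\rangle\,dt\,du. \tag{10}$$

By Lemma 4, Cauchy–Schwarz and (9), the first term of (10) is at most
$$2ML\int_0^T\sqrt{uG_{u/2}/2}\;du\le2ML\cdot\frac T2\cdot\sqrt2\,S\le\sqrt2\,MS.$$

For the second term, use $\|X_u-X_t\|\le\int_t^u\sigma_r\,dr$ to get
$$\int_0^u\frac{\|X_u-X_t\|}{\sqrt t}\,dt\le2\int_0^u\sqrt r\,\sigma_r\,dr.$$
Lemma 6 then bounds the inner integral in (10) by $\sqrt u\,\sigma_{u/2}\,h(u)$, where
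$$h(u)=14\sqrt{G_{u/2}}+\frac{20}u\int_0^u\sqrt r\,\sigma_r\,dr+\frac5u\int_0^u\sqrt{G_{t/2}}\,dt.$$
Hardy's inequality states that $|u^{-1}\int_0^ug|_{L^2}\le2|g|_{L^2}$. Hence
$$|h|_{L^2}\le(14\sqrt2+40+10\sqrt2)\,S\le74S.$$
By (9), the second term of (10) is at most $2\cdot2S\cdot74S=296S^2$.

Taking the supremum over $T'$ gives $M^2\le\sqrt2MS+296S^2$, so $M\le18S$. Finally, (8) with $\lambda=-L$ and $q=p_T$ gives $S^2\le\frac e2W_2^2(p_0,p_T)$. The theorem follows because $18\sqrt{e/2}<21$. $\blacksquare$

## 7 Convexity Result

We now assume that $U$ is convex and remove the restriction on time.

### 7.1 Theorem statement and discussion

**Theorem 2.** *Suppose that $\nabla^2U\succeq mI$ with $m\ge0$.*

1. *For every $p_0$ and all finite $b\ge a+1/L$,*
$$\|X_a-X_b\|\le\Big(42+\sqrt{\tfrac12\log(L(b-a))}\Big)\,W_2(p_a,p_b).$$
2. *If $m>0$, then for every $p_0$ and all $0\le a\le b\le\infty$,*
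$$\|X_a-X_b\|\le\Big(42+\sqrt{\tfrac12\log(1+L/m)}\Big)\,W_2(p_a,p_b).$$

*Conversely, for every $\eta>0$ there are a smooth, strongly convex $U$ on $\mathbb R^2$ and a law $p_0$ for which (3) exceeds $2-\eta$.*

Thus a single process couples all pairs of its marginals nearly optimally. The converse shows that the near-equality observed in [8] does not extend to all log-concave targets, since the ratio of quadratic costs can exceed any number below four. We prove the converse in Section 9.2.

### 7.2 Proof of the upper bounds

Restart the flow so that $a=0$ and $b=T$. Theorem 1 covers $T\le1/L$, and the case $T=\infty$ follows by a limit. So let $1/L<T<\infty$, and put $W=W_2(p_0,p_T)$.

Apply (8) with $\lambda=m$ and $q=p_T$. At $t=1/L$ it gives $W_2(p_{1/L},p_T)\le W$. By the triangle inequality and Theorem 1,
$$\|X_0-X_{1/L}\|\le42W.$$
At $t=T$, together with (7) and Fubini's theorem, it gives
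$$\int_0^T\omega(t)\,\sigma_t^2\,dt\le\frac{W^2}2,\qquad\text{where }\omega(t)=\int_0^te^{mr}\,dr.$$
By Cauchy–Schwarz,
$$\|X_{1/L}-X_T\|\le\int_{1/L}^T\sigma_t\,dt\le W\left(\frac12\int_{1/L}^T\frac{dt}{\omega(t)}\right)^{1/2}.$$
Since $\omega(t)\ge t$, the last integral is at most $\log(LT)$. If $m>0$, it is also at most
$$\int_{1/L}^\infty\frac{m\,dt}{e^{mt}-1}=\log\Big(1+\frac1{e^{m/L}-1}\Big)\le\log\Big(1+\frac Lm\Big).\qquad\blacksquare$$

## 8 Log-Sobolev Result

In this section $U$ need not be convex.

### 8.1 Theorem statement and discussion

**Theorem 3.** *Suppose that $p^*$ satisfies LSI($\alpha$). For every $p_0$ and all $0\le a\le b\le\infty$,*
$$\|X_a-X_b\|\le\big(56+\sqrt{2L/\alpha}\big)\,W_2(p_a,p_b).$$
*Conversely, there is a universal $c>0$ with the following property. For every $\kappa\ge1$, there are an $L$-smooth $U$ on $\mathbb R^2$ whose target satisfies LSI($L/\kappa$), and a law $p_0$, for which (3) is at least $c\sqrt\kappa$.*

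In the lower bound, a small amount of mass starts close to the mode but behind a ridge. Optimal transport crosses the ridge. The flow must go around it, and the mass is absorbed into the bulk far from where it started. Section 9.2 gives the proof.

### 8.2 Proof of the upper bound

As before, take $a=0$, $1/L<b=T<\infty$ and $W=W_2(p_0,p_T)$. Apply (8) with $\lambda=-L$, $q=p_T$ and $t=1/L$. Since $F_t$ is nonincreasing,
$$e^{-1}W_2^2(p_{1/L},p_T)+\frac{2(1-e^{-1})}L\,(F_{1/L}-F_T)\le W^2.$$
Thus $W_2(p_0,p_{1/L})\le(1+\sqrt e)W$ and $F_{1/L}-F_T\le LW^2$. Theorem 1 and Lemma 2 give
$$\|X_0-X_T\|\le21(1+\sqrt e)\,W+\sqrt{2L/\alpha}\;W,$$
and $21(1+\sqrt e)<56$. $\blacksquare$

## 9 Supplementary Materials

### 9.1 Proofs of the preliminary lemmas

**Proof of Lemma 2.** Where $F_r>0$, (7) and LSI($\alpha$) give $\sigma_r\le-F_r'/\sqrt{2\alpha F_r}$. Where $F_r=0$, we have $\sigma_r=0$. Therefore
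$$\|X_s-X_t\|\le\int_s^t\sigma_r\,dr\le\sqrt{2/\alpha}\,\big(\sqrt{F_s}-\sqrt{F_t}\big)\le\sqrt{2(F_s-F_t)/\alpha}.$$
Also $F_t'\le-2\alpha F_t$, so $F_t\to0$. Hence $X_t$ converges in $L^2$, and its limit has law $p^*$. $\blacksquare$

**Proof of Lemma 3.** Assume that the right side is finite. Let $(R,b)$ start at $x$, satisfy $R_s\sim\rho$, and attain equality in (6). The process
$$R_r'=R_r+(1-r/s)\,e_0+(r/s)\,e_1$$
starts at $x+e_0$ and ends with law $\rho^{e_1}$. Its control is $b+\eta$, where
$$\eta_r=\frac{e_1-e_0}s+\nabla U(R_r')-\nabla U(R_r).$$
Since $L\le1/s$, we have $|\eta_r|\le2(|e_0|+|e_1|)/s$. Now apply (6) to $R'$ and use Minkowski's inequality. $\blacksquare$

**Proof of Lemma 4.** Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. Differentiating $\partial_rf_r=\mathcal Lf_r$ in space gives
$$\partial_r\nabla f_r=\mathcal L\nabla f_r-\nabla^2U\,\nabla f_r.$$
By Duhamel's formula,
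$$\nabla f_t=P_{t-s}\nabla f_s-\int_s^tP_{t-r}(\nabla^2U\,\nabla f_r)\,dr.$$
Divide by $-f_t$ and use (4):
$$v_t=Q_{s,t}v_s-\int_s^tQ_{r,t}(\nabla^2U\,v_r)\,dr.$$
This proves the pointwise bound. Since $Q_{r,t}$ is a conditional expectation and $X_t\sim p_t$,
$$\|\ell_t(X_t)\|\le\int_{t/2}^t\sigma_r\,dr\le\sqrt{\tfrac t2(F_{t/2}-F_t)}\le\sqrt{tG_{t/2}/2}.\qquad\blacksquare$$

**Proof of Lemma 5.** Let $s=t/2$. Start $R$ at $x$ with the control $b_r=-2v_{t-r}(R_r)$. This is the Doob transform of (1) by $f_{t-r}$, so $R_r\sim Q_{t-r,t}(x,\cdot)$. By Itô's formula, $\log f_{t-r}(R_r)$ has drift $|b_r|^2/4$. Hence
$$\log f_t(x)=\mathbb E\log f_s(R_s)-\tfrac14\,\mathbb E\int_0^s|b_r|^2\,dr. \tag{11}$$

The process $R_r'=R_r+(1-r/s)e$ starts at $x+e$ and ends at $R_s$. Its control is $b+\eta$, where
$$\eta_r=-e/s+\zeta_r,\qquad\zeta_r=\nabla U(R_r')-\nabla U(R_r).$$
Here $|\zeta_r|\le L|e|$ and $|\eta_r|\le2|e|/s$. Since $f_t=P_sf_s$, inequalities (5) and (6) give
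$$\log f_t(x+e)\ge\mathbb E\log f_s(R_s)-\tfrac14\,\mathbb E\int_0^s|b_r+\eta_r|^2\,dr.$$
Subtracting (11), we obtain
$$\log\frac{f_t(x+e)}{f_t(x)}\ge-\Big\langle e,\frac1s\int_0^s\mathbb E\,v_{t-r}(R_r)\,dr\Big\rangle+\mathbb E\int_0^s\langle v_{t-r}(R_r),\zeta_r\rangle\,dr-\frac{|e|^2}s.$$
By Lemma 4, the time average in the first term is within $L\ell_t(x)$ of $v_t(x)$. The second term is at least $-L|e|\ell_t(x)$. $\blacksquare$

**Proof of Lemma 6.** Let $s=u/2$. Given the path of the flow, draw $Y\sim Q_{s,u}(X_u,\cdot)$. Then $Y\sim p_s$ and
$$\mathbb E\langle v_t(X_t),w_u(X_u)\rangle=\mathbb E\langle v_t(X_t),v_s(Y)\rangle. \tag{12}$$
We may assume $\sigma_s>0$, since otherwise (12) vanishes.

*Step 1: the cost of going from $X_t$ to $Y$.* Because $X_u$ is a function of $X_t$, the law of $Y$ given $X_t$ is $Q_{s,u}(X_u,\cdot)$. Define
$$K=\mathbb E\,\mathrm{KL}\big(Q_{s,u}(X_u,\cdot)\,\|\,P_s(X_t,\cdot)\big).$$
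By (4),
$$\mathbb E\,\mathrm{KL}\big(Q_{s,u}(X_u,\cdot)\,\|\,P_s(X_u,\cdot)\big)=\mathbb E\log f_s(Y)-\mathbb E\log f_u(X_u)=F_s-F_u\le G_s.$$
Apply Lemma 3 with $e_0=X_t-X_u$ and $e_1=0$, and then Minkowski's inequality. This gives
$$\sqrt K\le\sqrt{G_{u/2}}+\sqrt{2/u}\;\|X_u-X_t\|. \tag{13}$$

*Step 2: the cost of going from $Y$ to $X_t$.* Let $\rho_y$ be the law of $X_t$ given $Y=y$, and define
$$K'=\mathbb E\,\mathrm{KL}\big(\rho_Y\,\|\,P_s(Y,\cdot)\big).$$
The measure $\Pi(dx,dy)=p^*(dx)P_s(x,dy)$ is symmetric. Applying the chain rule in both orders gives
$$F_t+K=\mathrm{KL}\big(\mathrm{law}(X_t,Y)\,\|\,\Pi\big)=F_s+K'. \tag{14}$$
In particular, $K'\le K+G_t$.

*Step 3: a shift that depends on $Y$.* Fix $\varepsilon>0$ and put $\xi=-\varepsilon\,v_s(Y)/\sigma_s$, so that $\|\xi\|=\varepsilon$. Given $Y$, the law of $X_t+\xi$ is a translate of $\rho_Y$. Use data processing, the chain rule, and Lemma 3 with $e_0=0$ and $e_1=\xi$:
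$$\begin{aligned}F\big(\mathrm{law}(X_t+\xi)\big)&\le\mathrm{KL}\big(\mathrm{law}(X_t+\xi,Y)\,\|\,\Pi\big)\\&\le F_s+\big(\sqrt{K'}+\varepsilon/\sqrt s\big)^2\\&=F_t+K+2\varepsilon\sqrt{K'/s}+\varepsilon^2/s.\end{aligned}$$
The last line uses (14). In the other direction, (5) with $g=f_t$ and Lemma 5 give
$$\begin{aligned}F\big(\mathrm{law}(X_t+\xi)\big)&\ge\mathbb E\log f_t(X_t+\xi)\\&\ge F_t+\frac\varepsilon{\sigma_s}\,\mathbb E\langle v_t(X_t),v_s(Y)\rangle-\frac{2\varepsilon^2}t-2L\varepsilon\,\|\ell_t(X_t)\|.\end{aligned}$$

*Step 4: comparing the two bounds.* The term $F_t$ cancels. Divide by $\varepsilon$ and use $1/s\le2/t$:
$$\frac{\mathbb E\langle v_t(X_t),v_s(Y)\rangle}{\sigma_s}\le\frac K\varepsilon+\frac{4\varepsilon}t+2\sqrt{\frac{2K'}u}+2L\,\|\ell_t(X_t)\|.$$
The infimum over $\varepsilon$ of the first two terms is $4\sqrt{K/t}$. Since $K'\le K+G_{t/2}$ and $t\le u$, the third term is at most
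$$2\sqrt2\,\Big(\sqrt{K/t}+\sqrt{G_{t/2}/u}\Big).$$
By Lemma 4 and $L\sqrt{tu}\le1$, the fourth term is at most $\sqrt{2G_{t/2}/u}$. The total is therefore at most $7\sqrt{K/t}+5\sqrt{G_{t/2}/u}$. Substituting (13) and using (12) proves the lemma. $\blacksquare$

### 9.2 Proofs of the lower bounds

Both lower bounds follow from a reduction to ordinary gradient flow.

**Lemma 7.** *Let $V\ge V(0)=0$ be smooth, with bounded derivatives of every order at least two. Suppose that for each $\theta\in(0,1]$, the density proportional to $e^{-V/\theta}$ satisfies LSI($\alpha/\theta$). Let $\dot x_t=-\nabla V(x_t)$, and let $T$ be a time with $V(x_T)>0$. Then for every $\eta>0$, there are $\theta$ and $p_0$ such that, with $U=V/\theta$, the ratio (3) is at least*
$$\frac{|x_T-x_0|}{|x_0|}-\eta.$$

**Proof.** Rescale time so that $dZ_t=-\nabla V(Z_t)\,dt+\sqrt{2\theta}\,dB_t$. This does not change $(X_0,X_\infty)$, and (7) becomes
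$$\int_0^T\|\dot X_t\|^2\,dt=\theta\,(F_0-F_T).$$
Fix $h\in(0,V(x_T))$ and set
$$\varepsilon=e^{-h/\theta},\qquad p_0=(1-\varepsilon)\,p^*+\varepsilon\,N(x_0,\theta I).$$
Asymptotic notation below refers to $\theta\to0$, with everything else fixed.

Let $\Lambda$ bound $\|\nabla^2V\|_{\rm op}$, and let $C_\theta=\int e^{-V/\theta}$. Then $(2\pi\theta/\Lambda)^{d/2}\le C_\theta\le C_1$.

By linearity, $p_t=(1-\varepsilon)p^*+\varepsilon\rho_t$, where $\rho_t$ is the law of the diffusion started from $N(x_0,\theta I)$. Uniformly on $[0,T]$,
$$\int|x-x_t|^2\,d\rho_t=O(\theta),\qquad\sup_x\rho_t(x)\le e^{d\Lambda T}(2\pi\theta)^{-d/2}. \tag{15}$$
The first estimate follows from Grönwall's inequality. The second follows from the Feynman–Kac formula for $\partial_t\rho=\theta\Delta\rho+\nabla V\cdot\nabla\rho+\rho\,\Delta V$.

*An entropy estimate.* Let $\rho$ be a density bounded by $O(\theta^{-d/2})$. Put $g=\varepsilon\rho/p^*$, so that $g\le O(\theta^{-d/2})\,e^{(V-h)/\theta}$. For $f=1-\varepsilon+g$ we have
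$$f\log f\le(1+g)\log(1+g)\le g+g\log(1+g).$$
Integrating against $p^*$ gives
$$\theta\,F\big((1-\varepsilon)p^*+\varepsilon\rho\big)\le\varepsilon\left(\int(V-h)_+\,d\rho+o(1)\right). \tag{16}$$

*The optimal cost.* Let $q=(1-\varepsilon)p^*+\varepsilon N(0,\theta I)$. Translating the Gaussian component shows that $W_2(p_0,q)\le\sqrt\varepsilon\,|x_0|$. By (16) and Lemma 2, $W_2(q,p^*)=o(\sqrt\varepsilon)$. Hence
$$W_2(p_0,p^*)\le\sqrt\varepsilon\,\big(|x_0|+o(1)\big). \tag{17}$$

*The flow after time $T$.* The function $V$ has at most quadratic growth, so (15), (16) and Lemma 2 give
$$\|X_T-X_\infty\|\le\sqrt\varepsilon\,\Big(\sqrt{2(V(x_T)-h)/\alpha}+o(1)\Big). \tag{18}$$

*The flow before time $T$.* Choose $r>0$ small enough that $V\ge h'$ within distance $r$ of $\{x_t:t\le T\}$, for some $h'>h$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the ball of radius $r/2$, and zero outside the ball of radius $r$. Put
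$$\chi_t=\chi(X_t-x_t),\qquad A_t=\{x:r/2\le|x-x_t|\le r\}.$$
We have $p^*(A_t)=O(\theta^{-d/2}e^{-h'/\theta})$, and $\rho_t(A_t)=O(\theta)$ by (15). So $p_t(A_t)=o(\varepsilon)$ uniformly on $[0,T]$. Also $\theta F_0=O(\varepsilon)$ by (16). Cauchy–Schwarz now gives
$$\mathbb E|\chi_T-\chi_0|\le O(1)\int_0^T\mathbb E\big[\mathbf 1_{A_t}(X_t)\,(1+|\dot X_t|)\big]\,dt=o(\varepsilon).$$
Since $\mathbb E\chi_0\ge\varepsilon(1-o(1))$, it follows that $\mathbb E\min(\chi_0,\chi_T)\ge\varepsilon(1-o(1))$. Whenever this minimum is positive, $|X_T-X_0|\ge|x_T-x_0|-2r$. Therefore
$$\|X_T-X_0\|\ge\sqrt\varepsilon\,\big(|x_T-x_0|-2r-o(1)\big). \tag{19}$$

Combine (17), (18) and (19). Take $h$ close to $V(x_T)$, then $r$ small, and then $\theta$ small. $\blacksquare$

**Proof of the converse in Theorem 3.** Fix two smooth, compactly supported functions on $\mathbb R$:

- $A$, with $0\le A\le3$, $A(0)=A(2)=0$ and $A(1)=3$;
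- $B$, with $B=1$ on $[-1,1]$ and $|B'|\le1/6$.

Define
$$\Psi(z,w)=\big(z,\;w+A(z)B(w)\big).$$
The derivative of its second coordinate in $w$ lies in $[1/2,3/2]$. So $\Psi$ is a diffeomorphism of $\mathbb R^2$ with Jacobian determinant in $[1/2,3/2]$. It fixes the origin and equals the identity outside a compact set. For $R\ge1$, let
$$V(z,y)=\tfrac12\,|\Psi(z,y/R)|^2.$$
Its Hessian is bounded by a constant $\Lambda_1$ that does not depend on $R$.

We first check the log-Sobolev inequality. Push the density proportional to $e^{-V/\theta}$ forward by $(z,y)\mapsto\Psi(z,y/R)$. The image has a density with respect to $N(0,\theta I)$ whose supremum is at most three times its infimum. By the Holley–Stroock perturbation principle [13], the image satisfies LSI($1/(3\theta)$).

The inverse map is $\Lambda_2R$-Lipschitz, where $\Lambda_2=\mathrm{Lip}(\Psi^{-1})$. So the original density satisfies LSI($1/(3\Lambda_2^2R^2\theta)$). For $U=V/\theta$, the ratio of the smoothness bound to this log-Sobolev constant is $\kappa_0R^2$, where $\kappa_0=3\Lambda_1\Lambda_2^2$.

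Now start the gradient flow $x_t=(z_t,y_t)$ at $x_0=(2,0)$, where $V=2$. The function $V$ is coercive and its only critical point is the origin, so $x_t\to0$. Hence $z_T=1$ at some time $T$. If $|y|\le R$, then
$$V(1,y)=\tfrac12\big(1+(3+y/R)^2\big)\ge\tfrac52.$$
Since $V$ decreases along the flow, we must have $|y_T|>R$.

Thus $|x_T-x_0|/|x_0|>R/2$ and $V(x_T)>0$. Lemma 7 gives an instance where (3) is at least $R/2$. For $\kappa\ge\kappa_0$, take $R=\sqrt{\kappa/\kappa_0}$. For smaller $\kappa$, a standard Gaussian target suffices, because (3) is always at least one. So $c=1/(2\sqrt{\kappa_0})$ works. $\blacksquare$

**Proof of the converse in Theorem 2.** We build a convex function whose gradient flow nearly follows a semicircle around its minimizer.

Let $N\ge3$ and $\beta=\pi/N$. For $0\le k\le N$, define
$$y_k=(\cos\beta)^k(\cos k\beta,\sin k\beta),\qquad n_k=(\sin k\beta,-\cos k\beta).$$
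For $k\ge1$ we have $\langle n_k,y_{k-1}\rangle>0$, and $y_k$ is the orthogonal projection of $y_{k-1}$ onto $n_k^\perp$. Moreover, $\langle n_j,x\rangle\le0$ for all $1\le j<k$ and all $x$ on the segment $[y_{k-1},y_k]$.

Let $\psi$ be a smooth convex function that vanishes on $(-\infty,0]$, has $\psi'>0$ on $(0,\infty)$, and has compactly supported $\psi''$. For positive weights $c_j$, let
$$V_k(x)=\sum_{j=1}^kc_j\,\psi(\langle n_j,x\rangle).$$

We claim that for every $k\le N$ and $\delta>0$, the weights can be chosen so that the gradient flow of $V_k$ from $y_0$ comes within $\delta$ of $y_k$ in finite time. This is trivial for $k=0$.

For the inductive step, choose $V_{k-1}$ with accuracy $\delta/3$. If $c_k$ is small, continuous dependence on parameters shows that the flow of $V_k$ comes within $2\delta/3$ of $y_{k-1}$. The flow of $V_k$ started exactly at $y_{k-1}$ follows the segment $[y_{k-1},y_k]$, on which $\nabla V_{k-1}=0$, and converges to $y_k$. Gradient flows of convex functions are nonexpansive, so the claim follows.

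Finally, let $V=V_N+c_0|x|^2/2$. For small $c_0>0$, its flow from $x_0=y_0$ comes within $2\delta$ of $y_N$. The function $V$ is strongly convex with minimum $V(0)=0$, so Lemma 7 applies with $\alpha=c_0$. Since $|y_0|=1$ and
$$|y_N-y_0|=1+\cos^N(\pi/N)\to2,$$
it suffices to take $N$ large and $\delta$ small. $\blacksquare$

### 9.3 Some regularity results

For $t>0$, the law $p_t$ has a smooth positive density and solves $\partial_tp_t+\nabla\cdot(p_tv_t)=0$. By (7), $\sigma_t$ is locally integrable on $(0,\infty)$. The method of characteristics [2, Proposition 8.1.8] therefore applies. For $p_1$-almost every value of $X_1$, equation (2) has a unique solution on $(0,\infty)$, and $X_t\sim p_t$ for every $t>0$.

**Lemma 8.** *If Theorem 1 holds for regular initial laws, then for every $p_0$ the limit $X_0$ exists in $L^2$ and Theorem 1 holds.*

**Proof.** Choose smooth, compactly supported densities $\rho^n$ that converge to $p_0$ in $W_2$. The laws
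$$p_0^n=(1-1/n)\,\rho^n+p^*/n$$
are regular and also converge to $p_0$ in $W_2$. Synchronous coupling gives
$$W_2(p_t^n,p_t)\le e^{Lt}\,W_2(p_0^n,p_0)\to0.$$
All these densities solve the same linear parabolic equation with smooth coefficients. By interior regularity, $p^n\to p$ locally uniformly on $(0,\infty)\times\mathbb R^d$, together with all derivatives. Since $p>0$, the velocities converge in the same sense.

Fix $0<a\le b\le a+1/L$. Let $\Phi^n$ and $\Phi$ be the flow maps from time $a$ to time $b$. Then $\Phi^n(x)\to\Phi(x)$ whenever the limiting trajectory exists on $[a,b]$, which is the case for $p_a$-almost every $x$. By Fatou's lemma,
$$\|X_a-X_b\|^2\le\liminf_n\int|\Phi^n(x)-x|^2\,p_a^n(x)\,dx\le21^2\,W_2^2(p_a,p_b).$$
Since $p_t$ is $W_2$-continuous at zero, $X_t$ is Cauchy in $L^2$ as $t\downarrow0$. Its limit has law $p_0$, and the inequality extends to $a=0$. $\blacksquare$

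## References

[1] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. 2023.

[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[3] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[4] X. Cheng and P. Bartlett. Convergence of Langevin MCMC in KL-divergence. *ALT*, 2018.

[5] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

[6] J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.

[7] R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

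[8] V. Khrulkov, G. Ryzhakov, A. Chertkov and I. Oseledets. Understanding DDPM latent codes through optimal transport. *ICLR*, 2023.

[9] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[10] H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[12] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[14] X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[15] D. Maoutsa, S. Reich and M. Opper. Interacting particle solutions of Fokker–Planck equations through gradient-log-density estimation. *Entropy*, 2020.

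[16] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[17] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[18] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[19] A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.

[20] F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*, 2014.

[21] M. Zhilova. Integrated minimum mean-square error and entropic optimal transport. arXiv:2612.49174.
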